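\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[2]{\langle {#1} , {#2} \rangle}

\begin{document}
\title{Noisy randomized Kaczmarz by a difference of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized Kaczmarz method solves $Ax=b$ by enforcing one randomly chosen equation at a time. Needell proved that when $b$ is corrupted by arbitrary noise, the expected error still falls at the noiseless rate, down to a threshold proportional to the noise. The usual proofs split each iteration into a noiseless projection and an orthogonal perturbation, and estimate the two separately. We give a self-contained proof of a few lines that makes no such splitting and needs no lemmas. It factors the change in the squared error as a difference of squares and takes the average.
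\end{abstract}
\maketitle

\section{Introduction}

The method of Kaczmarz~\cite{K37} solves a linear system $Ax=b$ while reading only one equation per iteration. Throughout, $A$ is an $m\times n$ matrix of full column rank with nonzero rows $a_1,\dots,a_m\in\R^n$, and $x$ satisfies $Ax=b$. The solver is given $b+r$ in place of $b$, where $r\in\R^m$ is arbitrary, so the system it sees may have no solution. From an initial estimate $x_0$ it computes
\begin{equation}\label{step}
x_k = x_{k-1} + \frac{b_i+r_i-\pr{a_i}{x_{k-1}}}{\|a_i\|_2^2}\,a_i ,
\end{equation}
where $i$ is the row selected in the $k$th iteration. The new iterate satisfies the selected equation: $\pr{a_i}{x_k}=b_i+r_i$.

\subsection{Randomized Kaczmarz}
In the version of Strohmer and Vershynin~\cite{SV09}, each iteration selects row $i$ with probability $\|a_i\|_2^2/\|A\|_F^2$, independently of the past. Here $\|A\|_F$ is the Frobenius norm. Let $\|A^{-1}\|$ be the least $M$ such that $\|v\|_2\le M\|Av\|_2$ for all $v$, and put
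$$
R=\|A^{-1}\|^2\|A\|_F^2, \qquad \gamma=\max_i\frac{|r_i|}{\|a_i\|_2}.
$$
Since $\|Av\|_2\le\|A\|_F\|v\|_2$, we have $R\ge1$.

For $r=0$, Strohmer and Vershynin showed that each iteration multiplies the mean squared error by at most $1-1/R$. Needell~\cite{N10} showed that this rate survives noise, up to an error threshold $\sqrt R\,\gamma$. Zouzias and Freris~\cite{ZF13} lowered the threshold to $\|A^{-1}\|\,\|r\|_2$ and treated rank-deficient matrices. Wang, Agaskar and Lu~\cite{WAL15} recovered these bounds from an exact recursion for the second moment matrix of the error. Bergou et al.~\cite{B25} allow arbitrary initial and reference points.

Needell's proof introduces the point that a noiseless iteration would have produced. One lemma locates the noisy hyperplane relative to the noiseless one, and a second, quoted from~\cite{SV09}, bounds the error of the auxiliary point. The two are combined by orthogonality, and the noise terms are summed as a geometric series. The shortest complete argument we know is that of Epperly, Goldshlager and Webber~\cite[Lemmas 2 and 3]{EGW24}, who take $x$ to be the least squares solution. It follows the same plan in matrix form. The error is decomposed using an orthogonal projector, the projector is averaged, the average is bounded in a basis of singular vectors, and the series is summed.

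The proof below dispenses with the noiseless iteration. With it go the orthogonal decomposition, the projectors and the lemmas, and no series is summed. What remains is one scalar identity, the definitions of $R$ and $\gamma$, and Jensen's inequality.

The earlier proofs are already short, and our claim is only a more direct route to the recursion that they share. In particular, identity~\eqref{mean} below is equivalent to one in the proof of~\cite[Lemma 3]{EGW24}. The cancellation of the row norms against the probabilities is the idea of Strohmer and Vershynin, who also use a difference of squares in proving their noiseless lower bound~\cite[Theorem 3]{SV09}. Measuring an affine recursion from its fixed point is a standard device, which appears in this setting in~\cite[Proposition 1]{WAL15}.

\section{Main Results}

The example that Needell uses for sharpness also suggests the proof. Let $A$ be the $n\times n$ identity matrix, so that $R=n$. An iteration overwrites one coordinate of the error, say of value $s$, with the noise $r_i$. The squared error therefore changes by $r_i^2-s^2$. A given coordinate escapes the first $k$ iterations with probability $(1-1/n)^k$, so
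\begin{equation}\label{identity}
\E\|x_k-x\|_2^2-\|r\|_2^2=\Big(1-\frac1n\Big)^k\big(\|x_0-x\|_2^2-\|r\|_2^2\big).
\end{equation}
For $r=(1,\dots,1)$ the error has norm exactly $\sqrt n=\sqrt R\,\gamma$ once every row has been drawn, so the threshold is attained. The example tells us to look for a difference of squares, and to follow the excess of the mean squared error over $R\gamma^2$. Both steps work for every matrix.

\begin{theorem}[Needell {\cite[Theorem 2.1]{N10}}]\label{thm}
Let $A$ have full column rank, let $Ax=b$, and let $r$ and $x_0$ be arbitrary. For every $k\ge1$, the randomized Kaczmarz iterates~\eqref{step} satisfy
$$
\E\|x_k-x\|_2\le\Big(1-\frac1R\Big)^{k/2}\|x_0-x\|_2+\sqrt R\,\gamma .
$$
\end{theorem}

\begin{remark}
The statement in the arXiv text of~\cite{N10} has $\|x_0\|_2$ in place of $\|x_0-x\|_2$. This is a misprint, and the proof there ends with the inequality above. The printed version is false: for $A$ the $2\times2$ identity, $r=0$ and $x_0=0\ne x$, its right side vanishes, while its left side is positive by~\eqref{identity}.
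\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $e_k=x_k-x$ and $d_k=\E\|e_k\|_2^2-R\gamma^2$. If the $k$th iteration selects row $i$, then~\eqref{step} and $b_i=\pr{a_i}{x}$ give
$$
e_k-e_{k-1}=\frac{r_i-\pr{a_i}{e_{k-1}}}{\|a_i\|_2^2}\,a_i
\qquad\text{and}\qquad \pr{a_i}{e_k}=r_i .
$$
Hence
\begin{equation}\label{squares}
\|e_k\|_2^2-\|e_{k-1}\|_2^2=\pr{e_k-e_{k-1}}{e_k+e_{k-1}}
=\frac{r_i^2-\pr{a_i}{e_{k-1}}^2}{\|a_i\|_2^2}.
\end{equation}
Row $i$ is selected with probability $\|a_i\|_2^2/\|A\|_F^2$, independently of $e_{k-1}$. Taking expectations, and then using the definitions of $\gamma$ and $R$, we get
\begin{equation}\label{mean}
d_k-d_{k-1}=\frac{\|r\|_2^2-\E\|Ae_{k-1}\|_2^2}{\|A\|_F^2}
\le\gamma^2-\frac{\E\|e_{k-1}\|_2^2}{R}=-\frac{d_{k-1}}{R}.
\end{equation}
Thus $d_k\le(1-1/R)^kd_0\le(1-1/R)^k\|e_0\|_2^2$, and by Jensen's inequality
\[
\E\|e_k\|_2\le\sqrt{d_k+R\gamma^2}\le\Big(1-\frac1R\Big)^{k/2}\|e_0\|_2+\sqrt R\,\gamma. \qedhere
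\]
\end{proof}

\begin{remark}
The proof also covers complex systems. Write the rows as $a_i^*$, let $\pr{u}{v}=u^*v$, and take the real part of the middle term of~\eqref{squares}. The numerator on the right becomes $|r_i|^2-|\pr{a_i}{e_{k-1}}|^2$, and the rest is unchanged.
\end{remark}

\section{Examples}

This section is not needed for Theorem~\ref{thm}. It shows that the short proof loses none of the precision of the later full-rank bounds, and applies it to two matrices like those tested in~\cite{N10}. The numbers come from formulas, not simulations.

The first relation in~\eqref{mean} is an equality, so it can be estimated from either side. Let $\sigma_{\min}=1/\|A^{-1}\|$ and $\sigma_{\max}$ be the extreme singular values of $A$, and put
$$
B_k(\sigma)=\frac{\|r\|_2^2}{\sigma^2}
+\Big(1-\frac{\sigma^2}{\|A\|_F^2}\Big)^k\Big(\|x_0-x\|_2^2-\frac{\|r\|_2^2}{\sigma^2}\Big).
$$
Then
\begin{equation}\label{both}
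B_k(\sigma_{\max})\le\E\|x_k-x\|_2^2\le B_k(\sigma_{\min}).
\end{equation}
To see this, let $\delta_k=\E\|e_k\|_2^2-\|r\|_2^2/\sigma^2$, so that $\delta_k-\delta_{k-1}=d_k-d_{k-1}$. For $\sigma=\sigma_{\min}$ we have $\|Av\|_2\ge\sigma\|v\|_2$, and the first equality in~\eqref{mean} gives $\delta_k\le(1-\sigma^2/\|A\|_F^2)\,\delta_{k-1}$. For $\sigma=\sigma_{\max}$ both inequalities are reversed. The factor is nonnegative in each case, so~\eqref{both} follows by induction. The upper bound contains that of Zouzias and Freris~\cite{ZF13} for full column rank.

First take the partial Fourier matrix with equally spaced nodes, $A_{j,l}=\exp(2\pi\mathrm{i}\,jl/700)$ for $1\le j\le700$ and $|l|\le50$. Here $A^*A=700I$ and $R=101$, so the two bounds in~\eqref{both} coincide. If all entries of $r$ have the same modulus, then $\|r\|_2^2/700=R\gamma^2$. The estimate $d_k\le(1-1/R)^kd_0$ is then an equality for every $k$, whether or not the noisy system is consistent.

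Next take $\|r\|_2=0.02$ and any $2000\times100$ matrix with singular values in $[34,56]$, a range typical of standard Gaussian entries. By~\eqref{both}, for all large $k$ the root mean squared error lies between $3.5\times10^{-4}$ and $5.9\times10^{-4}$, whatever the direction of the noise.

\end{document}
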